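# Bagging Provides Scale-free Stability up to Order $n$ Bags

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagging is known to stabilize any learning algorithm with bounded predictions. We determine what remains of this guarantee when nothing is assumed about the size of the predictions. For an ensemble of $B$ bags on $n$ data points, deleting a typical point changes the distribution of the prediction by $O(\sqrt{B/n})$ in Kolmogorov distance. This holds for every real-valued base algorithm, data set and monotone aggregation rule. A matching example shows that the bound is optimal, including its dependence on the sampling fraction. We then show that out-of-bag prediction intervals, centered at a sub-ensemble of matching size, have asymptotically nominal coverage for all algorithms and distributions if and only if $B=o(n)$.

## 1 Introduction

Many statistical guarantees rest on the premise that a fitted model changes little when one observation is deleted. Examples include generalization bounds (Bousquet and Elisseeff, 2002) and the coverage of jackknife prediction intervals (Barber et al., 2021). Soloff, Barber and Willett (2024a) showed that bagging (Breiman, 1996) enforces this premise. Suppose that the base algorithm has outputs in $[0,1]$, and that each bag contains a given point with probability $p$. They proved that at most a fraction $\delta$ of the $n$ possible deletions move the infinite ensemble's prediction by more than $\varepsilon$, provided that

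$$\delta\varepsilon^2\ \ge\ \frac1{4(n-1)}\cdot\frac p{1-p}.\tag{1}$$

This guarantee needs a unit of measurement. For unbounded outputs, Soloff et al. use the standard deviation across bags or the length of a clipping interval. For a finite, unclipped ensemble they use the range of the base algorithm over all bags and seeds. The unit carries over to applications: a jackknife interval must be inflated by $\varepsilon$ units before its coverage is guaranteed, and this can be far more than its original width. We therefore ask: *How much stability does bagging provide when there is no control at all on the scale of the base algorithm?*

### 1.1 Preview of Main Results

A finite ensemble is random, since its bags are random. We compare the distributions of its prediction before and after a deletion.

**Definition 1** (Scale-free stability, informal). An algorithm is scale-free $(\varepsilon,\delta)$-stable if, on every data set and at every test point, all but a fraction $\delta$ of the deletions change the distribution function of the prediction by at most $\varepsilon$.

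**Theorem 2** (Main result, informal). *Bagging any real-valued algorithm with $B$ bags is scale-free $(\varepsilon,\delta)$-stable whenever*

$$\delta\varepsilon^2\ \gtrsim\ \frac Bn\cdot\frac p{1-p}.$$

*This condition cannot be improved beyond a constant factor.*

The case $B=1$ already implies (1) up to a constant. For larger $B$, the result:

- requires no bounds, moments or clipping;
- covers the mean, the median and every other monotone way of combining the bags; and
- holds for fixed data, under the same conditions on resampling as (1).

An extension to several test points lets us analyze prediction intervals with no inflation, including the out-of-bag interval used with random forests. The table shows the limiting worst-case miscoverage at nominal level $\alpha\le1/2$, over all base algorithms and distributions.

| Interval | $B/n\to0$ | $B/n\to\infty$ |
|---|---|---|
| Jackknife | at most $\alpha$ | $1$ |
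| Out-of-bag, matched sub-ensemble | at most $\alpha$ | $1$ |
| Out-of-bag, full ensemble, $p=1/2$ | $2\alpha$ | $1$ |

Thus adding bags eventually destroys the coverage guarantee, and the transition occurs at $B\asymp n$. Earlier work is discussed in Section 7, and proofs are in Appendix A.

## 2 Scale-free Stability

An algorithm $\mathcal A$ maps a data set $\mathcal D=(Z_1,\dots,Z_n)$, with $Z_i=(X_i,Y_i)$, and a seed $\xi\sim\mathrm{Unif}[0,1]$ to a function $\hat f:\mathcal X\to\mathbb R$. We assume only that it is measurable. Let $\hat f^{\setminus i}$ be the function fitted without $Z_i$. For real random variables, write

$$d_{\rm K}(V,V')=\sup_t\big|\mathbb P\{V\le t\}-\mathbb P\{V'\le t\}\big|.$$

**Definition 3.** An algorithm is *scale-free $(\varepsilon,\delta)$-stable* if, for every $\mathcal D$ of size $n$ and every $x$,

$$\frac1n\sum_{i=1}^n\mathbf 1\Big\{d_{\rm K}\big(\hat f(x),\hat f^{\setminus i}(x)\big)>\varepsilon\Big\}\le\delta .$$

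The data are fixed here, so the distributions refer only to the algorithm's own randomness.

The definition is unaffected by strictly increasing transformations of the output. It controls every decision made by thresholding the prediction, even if the threshold depends on the deleted point. For outputs in $[0,1]$ it also controls expected predictions, because $|\mathbb EV-\mathbb EV'|\le d_{\rm K}(V,V')$. It makes no claim about two runs that share a seed.

## 3 Bagging with Monotone Aggregation

We use the resampling framework of Soloff et al. (2024a). A *bag* $r$ is a finite sequence of indices from $[n]$, drawn from a distribution $\mathcal Q_n$, and $\mathcal D_r$ is the corresponding sequence of data points. The following is assumed throughout.

**Assumption 4.** The distribution $\mathcal Q_n$ is invariant under relabeling of $[n]$. For $i\ne j$,

$$p:=\mathbb P\{i\in r\}\in(0,1),\qquad q:=-\mathrm{Cov}(\mathbf 1_{i\in r},\mathbf 1_{j\in r})\ge0 .$$

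When $Z_i$ is deleted, bags are drawn from $\mathcal Q_n$ conditioned on $i\notin r$.

This covers the bootstrap, subsampling without replacement, and their Poisson and Bernoulli versions.

Given independent bags and seeds, the ensemble members are $\hat f^{(b)}=\mathcal A(\mathcal D_{r^{(b)}};\xi^{(b)})$ for $b\in[B]$. A *monotone aggregation rule* $\varphi$ is a Borel function of finite lists of real numbers that is nondecreasing in each entry. We set it to zero on the empty list. Means, quantiles, trimmed means and medians of means are examples. For $O\subseteq[B]$, define

$$\hat f_O(x)=\varphi\big((\hat f^{(b)}(x))_{b\in O}\big).$$

The bagged prediction is $\hat f_B(x):=\hat f_{[B]}(x)$.

## 4 Stability Guarantees without Boundedness

### 4.1 Main Result

Fix $\mathcal D$ and $x$. Let $\mathbf y=(\hat f^{(b)}(x))_{b\in[B]}$, and let $\mathbf y^{\setminus i}$ be the same vector computed without $Z_i$. A set $A\subseteq\mathbb R^B$ is *increasing* if its indicator is nondecreasing in each coordinate. Define

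$$\Delta_i=\sup_{A\text{ increasing, Borel}}\big|\mathbb P\{\mathbf y\in A\}-\mathbb P\{\mathbf y^{\setminus i}\in A\}\big|.$$

Since $\{\varphi>t\}$ is increasing, $\Delta_i$ bounds the Kolmogorov distance for all monotone rules at once.

**Theorem 5.** *There is a universal constant $C$ such that, for every real-valued base algorithm, data set, test point and $\varepsilon>0$,*

$$\frac1n\sum_{i=1}^n\mathbf 1\{\Delta_i>\varepsilon\}\le\frac C{\varepsilon^2}\cdot\frac Bn\cdot\frac p{1-p}.$$

*In particular, bagging with any monotone rule is scale-free $(\varepsilon,\delta)$-stable whenever*

$$\delta\varepsilon^2\ge C\cdot\frac Bn\cdot\frac p{1-p}.\tag{2}$$

For binary outputs, the law of $\mathbf y$ is determined by one mean, and the theorem follows from (1). For real outputs, one could apply (1) to a single event by treating the whole ensemble as one large bag. That replaces $p/(1-p)$ by $(1-p)^{-B}-1$, which gives nothing once $B\gg\log n$ for fixed $p$. Theorem 5 makes the dependence on $B$ linear, and allows a different event for each deleted point.

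### 4.2 Tightness of the Guarantee

**Theorem 6.** *There is a universal constant $c>0$ with the following property. Fix any $\mathcal Q_n$, any $B$, and any $\delta$ with $\frac1{np(1-p)}\le\delta\le\frac14$. There is a base algorithm whose bagged mean is not scale-free $(\varepsilon,\delta)$-stable for any*

$$\varepsilon<c\min\left\{1,\sqrt{\frac B{n\delta}\cdot\frac p{1-p}}\right\}.$$

So (2) is sharp for each resampling scheme individually.

The choice of distance and the monotonicity of the rule are also needed. Let $X_j=j$, and let the base algorithm return $\sum_j(B+1)^{-j}$, summed over the distinct covariates in its bag. In base $B+1$, the $j$th digit of the sum of the $B$ predictions counts the bags containing $j$. Two consequences hold for every $i$:

- The total variation distance between the bagged means with and without $Z_i$ is $1-(1-p)^B$.
- The non-monotone rule that reports whether all $n$ digits are nonzero has Kolmogorov distance at least $1-n(1-p)^B$.

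## 5 Extensions

### 5.1 Several Test Points

Fix test points $x_1,\dots,x_k$. Given increasing Borel sets $A_1,\dots,A_k$, form the *pattern*

$$\Pi=\Big(\mathbf 1\big\{(\hat f^{(b)}(x_j))_{b\in[B]}\in A_j\big\}\Big)_{j\in[k]}.$$

Let $\Delta_i^{(k)}$ be the supremum, over $A_1,\dots,A_k$, of the total variation distance between the laws of $\Pi$ with and without $Z_i$. Note that $\Delta_i^{(1)}=\Delta_i$.

**Theorem 7.** *For a universal constant $C$ and every real-valued base algorithm,*

$$\frac1n\sum_{i=1}^n\big(\Delta_i^{(k)}\big)^2\le\frac C{(1-p)^2}\cdot\frac{Bk\log(2k)}n .$$

The dependence among the $k$ predictions of one ensemble member is unrestricted. This matters for out-of-bag methods, where the same members produce all of the residuals.

### 5.2 A Robust Unit for Infinite Ensembles

Soloff et al. (2024a) ask for data-dependent clipping schemes that give meaningful guarantees under heavy tails. Theorem 5 shows that the quantiles of the bag predictions can serve this purpose. Let $Q$ be the quantile function of $\hat f^{(1)}(x)$, and define

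$$\hat f_{\rm trim}(x)=2\int_{1/4}^{3/4}Q(u)\,du,\qquad\mathcal R=Q(7/8)-Q(1/8).$$

**Corollary 8.** *If $\varepsilon\le1/8$ and (2) holds with $B=1$, then $|\hat f_{\rm trim}(x)-\hat f^{\setminus i}_{\rm trim}(x)|\le2\varepsilon\mathcal R$ for all but at most $\delta n$ indices $i$.*

The unit $\mathcal R$ is always finite. It is at most four standard deviations of $\hat f^{(1)}(x)$, and can be arbitrarily smaller.

## 6 Prediction Intervals without Inflation

Now let the test point $Z_0$ and the training points $Z_1,\dots,Z_n$ be exchangeable, and independent of the bags and seeds. Given residuals $R_1,\dots,R_n$, let $\hat c$ be the $\lceil(1-\alpha)(n+1)\rceil$th smallest, with $\hat c=\infty$ if this rank exceeds $n$. We study three intervals.

- The **jackknife interval** is $\hat f_B(X_0)\pm\hat c$. It uses $R_i=|Y_i-\hat f_B^{\setminus i}(X_i)|$, with fresh bags and seeds for each $i$.
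- The **standard out-of-bag interval** is also $\hat f_B(X_0)\pm\hat c$. It uses $R_i=|Y_i-\hat f_{O_i}(X_i)|$, where $O_i=\{b:i\notin r^{(b)}\}$.
- The **matched out-of-bag interval** uses these same residuals and equals $\hat f_{O_0}(X_0)\pm\hat c$. Here $O_0$ retains each $b\in[B]$ independently with probability $1-p$.

The last two need no fits beyond the original ensemble. In this section we assume $p\in[p_0,1-p_0]$ for a fixed $p_0>0$.

### 6.1 Coverage Guarantees

Let $\Lambda(p)=1/(1-p)$ if this is an integer. Otherwise, let $\Lambda(p)=2^{4/3}\max\{3,\frac1{p(1-p)}-3\}$.

**Theorem 9.** *There is a constant $C$, depending only on $p_0$, such that the following holds with*

$$\gamma=C\,(B/n)^{1/4}\sqrt{\log(2+n/B)}.$$

*For every real-valued base algorithm, monotone rule and exchangeable distribution:*

*(i) The jackknife interval misses $Y_0$ with probability at most $\alpha+C(B/n)^{1/3}$.*

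*(ii) The matched interval misses $Y_0$ with probability at most $\alpha+\gamma$. Its interior misses $Y_0$ with probability at least $\alpha-\gamma$.*

*(iii) If $\varphi$ is the mean, the standard interval misses $Y_0$ with probability at most $\Lambda(p)(\alpha+\gamma)$.*

### 6.2 Hardness of Improving the Coverage Guarantees

Fix $\alpha\in(0,1)$, take $\varphi$ to be the mean, and consider any sequence $(\mathcal Q_n,B_n)$. For a given interval, let $\bar\alpha_n$ be the supremum of its miscoverage over all i.i.d. data distributions and all base algorithms with outputs in $[0,1]$.

**Theorem 10.**

*(i) If $B_n/n\not\to0$, then $\limsup\bar\alpha_n>\alpha$ for each of the three intervals.*

*(ii) If $B_n/n\to\infty$, then $\bar\alpha_n\to1$ for each of the three intervals.*

*(iii) For every sequence $B_n$, the standard interval has $\bar\alpha_n\ge\min\{1,\alpha/(1-p)\}-o(1)$.*

Together, the two theorems show that $B=o(n)$ is necessary and sufficient for uniform asymptotic validity of the jackknife and matched intervals. In that regime they also determine the worst case of the standard interval whenever $1/(1-p)$ is an integer. For half-sampling it is $\min\{1,2\alpha\}$. For Breiman's bootstrap and small $\alpha$, it lies between $e\alpha$ and $7.6\alpha$. Discarding a random fraction $p$ of the ensemble at test time removes this factor.

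## 7 Discussion and Related Work

### 7.1 Earlier Stability Guarantees

The closest result is (1). Soloff et al. (2024b) extend it to bounded subsets of Hilbert spaces and certain Banach spaces. Their total variation bound for finitely many outcomes corresponds to Theorem 7 with $B=1$ and fixed sets $A_j$. Barber and Samworth (2026) treat general perturbations and ensembling schemes, again for bounded outputs.

The finite-ensemble bounds of Soloff et al. (2024a,b) treat Monte Carlo variation as an additive error, and so favor $B\gtrsim n$. This is compatible with our results. More bags reduce the absolute size of a perturbation, but they also shrink the spread against which Definition 3 measures it.

### 7.2 Earlier Coverage Guarantees

Out-of-bag intervals were proposed by Johansson et al. (2014). Zhang et al. (2020) prove asymptotic coverage for a consistent forest in an additive noise model. The idea of predicting with a sub-ensemble of matching size is due to Boström et al. (2017) and Linusson et al. (2020). Theorem 10 shows that, for the version studied here, matching sizes does not by itself ensure coverage.

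The jackknife+-after-bootstrap of Kim, Xu and Barber (2020) is a different interval. It has assumption-free coverage $1-2\alpha$ when $B$ is drawn from a suitable binomial distribution, with no upper limit on the ensemble size. The nominal level can be recovered for the jackknife+ by randomizing its threshold (arXiv:2612.13491). Guarantees based on stability (Barber et al., 2021; Liang and Barber, 2025) need either inflation or a condition on the density of the response. Theorem 9 needs neither.

### 7.3 Origins of the Techniques

Lemma 11 below is a version of the Margulis–Russo formula, combined with the classical argument that monotone functions of $B$ variables have total influence $O(\sqrt B)$. The entropy bound (6) is a form of the level-1 inequality. O'Donnell (2014) covers all three tools. Combining information bounds across scales is in the spirit of Asadi, Abbe and Verdú (2018).

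The final counting step for Theorem 5 and the example for Theorem 6 adapt arguments of Soloff et al. (2024a). We take the device of comparing with an ensemble on $n+1$ points from Kim, Xu and Barber (2020). The coloring argument for Theorem 9(iii) is standard in work on the Manickam–Miklós–Singhi conjecture. Robust aggregation of bags appears in Bühlmann (2003).

### 7.4 Conclusion

With no assumption on scale, the distribution of a bagged prediction is stable at rate $\sqrt{B/n}$, and no better rate is possible. We have not optimized the constants, and we do not claim that the exponents in Theorem 9 are sharp. The exact worst case of the standard interval under the bootstrap remains open.

## A Proofs

Constants $C,c>0$ may change from line to line. They are universal until Section A.6, after which they may depend on $p_0$.

### A.1 Notation and an Interpolation Lemma

For a bag $r$, write

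$$\chi_i=\mathbf 1_{i\in r},\qquad M=\sum_i\chi_i,\qquad\zeta_i=\chi_i-\frac Mn,\qquad v=p(1-p).$$

Given $M$, the distinct indices in $r$ form a uniformly random $M$-subset of $[n]$. Moreover,

$$0\le\mathrm{Var}(M)=nv-n(n-1)q\le nv.\tag{3}$$

We work with independent pairs $(S_b,V_b)$, $b\in[B]$, which need not be identically distributed. Here $S_b\subseteq[n]$ has exchangeable, nonpositively correlated inclusion indicators with mean $p_b<1$. The vector $V_b\in\mathbb R^k$ may depend on $S_b$ in any way. Deleting $i$ means conditioning on $i\notin S_b$ for all $b$.

Let $F$ be the distribution function of $V_{bj}$. Using an independent uniform variable $W$, set

$$U_{bj}=F(V_{bj}-)+W\big(F(V_{bj})-F(V_{bj}-)\big).$$

Then $U_{bj}$ is uniform on $(0,1)$ and $V_{bj}=F^{-1}(U_{bj})$ almost surely (Rüschendorf, 2009). The latter identity survives conditioning on an event of positive probability. Increasing events in the $V$ variables are therefore increasing events in the $U$ variables, and we work with the latter.

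Fix $i$ and put $\eta_{ib}=(p_b-\mathbf 1_{i\in S_b})/(1-p_b)$. For $t\in[0,1]$, let $\mathbb P_t$ have density $\prod_b(1+t\eta_{ib})$ with respect to $\mathbb P$. Thus $\mathbb P_0=\mathbb P$, and $\mathbb P_1$ is the law after deleting $i$. For a function $h(U_1,\dots,U_B)\in[0,1]$, let $h_{b,t}(u)$ be its $\mathbb P_t$-expectation with the $b$th argument held at $u$.

**Lemma 11.** *With unsubscripted expectations and variances taken under $\mathbb P$,*

$$\mathbb E_1h-\mathbb E_0h=\int_0^1\sum_b\mathbb E\big[\eta_{ib}\,h_{b,t}(U_b)\big]\,dt,\qquad\sum_b\mathrm{Var}\big(h_{b,t}(U_b)\big)\le\frac1{4(1-t)}.$$

*Proof.* The identity follows by differentiating the density. Under $\mathbb P_t$ the pairs are independent, so the centered variables $h_{b,t}(U_b)$ are projections of $h$ onto orthogonal subspaces. Their $\mathbb P_t$-variances thus sum to at most $\mathrm{Var}_t(h)\le1/4$. Finally, $1+t\eta_{ib}\ge1-t$, so every bounded $g$ satisfies

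$$\mathrm{Var}_t\big(g(U_b)\big)=\min_a\mathbb E_t\big(g(U_b)-a\big)^2\ge(1-t)\,\mathrm{Var}\big(g(U_b)\big).\qquad\square$$

We will use this lemma together with $\int_0^1(4(1-t))^{-1/2}dt=1$.

### A.2 Proof of Theorem 5

*Step 1: Reducing to one bag.* Here $k=1$ and the pairs are identically distributed, so we drop the index $b$. Define

$$s_i=\sup\big\{|\mathbb E[\eta_i\,g(U)]|:\ g\text{ bounded and nondecreasing},\ \mathbb Eg(U)=0,\ \mathbb Eg(U)^2\le1\big\}.$$

If $h$ is the indicator of an increasing set, every $h_{b,t}$ is nondecreasing. Lemma 11 and Cauchy–Schwarz then give $\Delta_i\le\sqrt B\,s_i$. We will show that every $\mathcal K\subseteq[n]$ of size $K\ge1$ satisfies

$$\sum_{i\in\mathcal K}s_i\le\frac{C\sqrt{Kv}}{1-p}.\tag{4}$$

Taking $\mathcal K=\{i:\Delta_i>\varepsilon\}$ then yields $K\varepsilon\le C\sqrt{BKp/(1-p)}$, which proves the theorem.

Put $a=Kv$. We have $-(1-p)\eta_i=\zeta_i+(M/n-p)$. By (3), the second term contributes at most $K\sqrt{v/n}\le\sqrt a$ to $(1-p)\sum_{i\in\mathcal K}s_i$. So (4) follows if, for all signs $\sigma_i$ and all $g_i$ as in the definition of $s_i$,

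$$\sum_{i\in\mathcal K}\sigma_i\,\mathbb E[\zeta_i\,g_i(U)]\le C\sqrt a.\tag{5}$$

*Step 2: A maximal inequality.* Fix thresholds $\tau_i$, and use the convention $\mathrm{sgn}(0)=1$. Define

$$\psi_i(u)=\mathbf 1_{i\in\mathcal K}\,\sigma_i\,\mathrm{sgn}(u-\tau_i),\qquad T=\Big\|\sum_{i=1}^n\zeta_i\psi_i\Big\|_\infty .$$

We claim that $\mathbb ET\le2a$ and $\mathbb ET^4\le C(a^2+a)$. The first bound holds because $\mathbb E|\zeta_i|=2\,\mathbb E[\frac Mn(1-\frac Mn)]\le2v$.

For the second, note that complementing the bag only changes the sign of $\zeta$. Let $M'=\min\{M,n-M\}$ and $\bar\psi=\frac1n\sum_i\psi_i$. Given $M$, the variable $T$ is distributed as $\|\sum_{j\le M'}(\psi_{I_j}-\bar\psi)\|_\infty$, where the $I_j$ are sampled from $[n]$ without replacement.

Sampling with replacement instead can only increase the expectation of a convex function of a vector sum (Hoeffding, 1963; van der Vaart and Wellner, 1996, Proposition A.1.9). By symmetrization,

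$$\mathbb E[T^4\mid M]\le16\,\mathbb E\bigg[\Big\|\sum_{j\le M'}\epsilon_j\psi_{I_j}\Big\|_\infty^4\,\bigg|\,M\bigg],$$

where the $I_j$ are now independent and uniform, and the $\epsilon_j$ are independent random signs.

Condition on the $I_j$. Let $N$ of them lie in $\mathcal K$, and sort these by threshold. At each $u$, the sum equals $2W_s-W_N$ for some $s\le N$, where $W$ is a simple random walk. Doob's inequality and $\mathbb EW_N^4\le3N^2$ give $\mathbb ET^4\le C\,\mathbb EN^2$.

Given $M$, we have $N\sim\mathrm{Binomial}(M',K/n)$. Since $\min\{p,1-p\}\le2v$, we have $\mathbb EM'\le2nv$, and (3) gives $\mathbb E(M')^2\le4n^2v^2+nv$. Hence $\mathbb EN^2\le4a^2+3a$, proving the claim.

*Step 3: Summing over scales.* Split $(0,1)$ into the intervals $[w,2w]$ and $[1-2w,1-w]$, for $w=\frac14,\frac18,\dots$. Let $I$ be one of them.

Monotonicity and $\mathbb Eg_i(U)^2\le1$ imply $g_i(u)^2\min\{u,1-u\}\le1$. So on $I$, the function $(1+\sqrt w\,g_i)/2$ is nondecreasing with values in $[0,1]$. It therefore agrees almost everywhere on $I$ with the distribution function of some random threshold $\tau_i$, which means that $\sqrt w\,g_i(u)=\mathbb E\,\mathrm{sgn}(u-\tau_i)$.

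Draw these thresholds independently of $(r,U)$. Step 2 and Hölder's inequality give

$$\sum_{i\in\mathcal K}\sigma_i\mathbb E\big[\zeta_ig_i(U)\mathbf 1_{U\in I}\big]\le w^{-1/2}\sup_\tau\mathbb E[T\mathbf 1_{U\in I}]\le\min\big\{2aw^{-1/2},\ C(a^2+a)^{1/4}w^{1/4}\big\}.$$

If $a\ge1$, sum the second bound over all intervals. If $a<1$, use the first bound for $w>a$ and the second for $w\le a$. Each resulting geometric series is at most $C\sqrt a$. This proves (5). $\square$

### A.3 Proof of Theorem 6

Let $K=\lceil n\delta\rceil$. The assumptions give $Kv\ge1$, $K\le\frac54n\delta$ and $n\delta<2K\le n$. Take $X_j=j$, so that the base algorithm can compute

$$H=\sum_{j\le K}(\chi_j-\chi_{K+j}).$$

Let its output $y$ be $1$ if $H>0$, be $0$ if $H<0$, and be a fair coin otherwise. By symmetry, $\mathbb Ey=\frac12$ and

$$\tfrac12\mathbb E|H|=\mathbb E\big[(y-\tfrac12)H\big]=2K\,\mathbb E\big[(y-\tfrac12)\chi_1\big].$$

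Deleting any $i\le2K$ therefore shifts $\mathbb Ey$ by $d=\mathbb E|H|/(4K(1-p))$ in absolute value.

Let $N$ count the pairs $\{j,K+j\}$ with exactly one member in the bag. Swapping indices within pairs shows that, given $N$, the variable $H$ is a sum of $N$ independent signs. We have $\mathbb EN=2K(v+q)\ge2Kv$. Also, $N$ is at most the number of indices of $[2K]$ inside the bag, and at most the number outside it. Hence

$$\mathbb EN^2\le4K^2\min\{p,1-p\}^2+2Kv\le18(Kv)^2.$$

By Hölder's inequality,

$$\mathbb E|H|\ge\frac{(\mathbb EH^2)^{3/2}}{(\mathbb EH^4)^{1/2}}\ge\frac{(\mathbb EN)^{3/2}}{(3\,\mathbb EN^2)^{1/2}}\ge c\sqrt{Kv}.$$

It follows that $d\ge c\sqrt{p/(n\delta(1-p))}$.

The sum of the $B$ outputs is binomial. For $j=\lceil B/2\rceil$ and $|\theta-\frac12|\le1/(4\sqrt B)$, the usual lower bound on central binomial coefficients gives

$$\frac{\partial}{\partial\theta}\,\mathbb P\{\mathrm{Binomial}(B,\theta)\ge j\}=B\binom{B-1}{j-1}\theta^{j-1}(1-\theta)^{B-j}\ge c\sqrt B.$$

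So more than $n\delta$ deletions give Kolmogorov distance at least $c\min\{1,\sqrt B\,d\}$. $\square$

### A.4 Proof of Theorem 7

We prove a more general statement, which is needed for Theorem 9. In the setting of Section A.1, define $\Delta_i^{(k)}$ using the pattern $\Pi=(\mathbf 1\{(V_{bj})_b\in A_j\})_{j\in[k]}$.

**Proposition 12.** *If $p_b\le\bar p<1$ for all $b$, then*

$$\sum_{i=1}^n\big(\Delta_i^{(k)}\big)^2\le\frac{CBk\log(2k)}{(1-\bar p)^2}.$$

*Step 1: An entropy bound.* Consider one bag, and any countable partition $\mathcal F$ of the sample space, with Shannon entropy $\mathsf H(\mathcal F)$. We claim that

$$\sum_i\big\|\mathbb E[\chi_i-p\mid\mathcal F]\big\|_2^2\le\mathsf H(\mathcal F)+\tfrac14.\tag{6}$$

Given $M$, the $\chi_i$ are negatively associated (Joag-Dev and Proschan, 1983). In particular, when the $a_i$ share a sign, the expectation of $\prod_ie^{a_i\chi_i}$ is at most the product of the expectations. Hoeffding's lemma then gives $\mathbb Ee^{\langle a,\zeta\rangle}\le e^{\|a\|^2/8}$. For general $a$, splitting it by sign and applying Cauchy–Schwarz gives $\mathbb Ee^{\langle a,\zeta\rangle}\le e^{\|a\|^2/4}$.

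For an event $E$ of positive probability, let $\mu=\mathbb E[\zeta\mid E]$. Jensen's inequality with $a=2\mu$ yields $e^{2\|\mu\|^2}\le e^{\|\mu\|^2}/\mathbb P(E)$. Thus $\|\mu\|^2\le\log(1/\mathbb P(E))$, and averaging over the cells of $\mathcal F$ gives $\mathsf H(\mathcal F)$.

The remaining component of $\chi-p\mathbf 1$ is $(M/n-p)\mathbf 1$. It is orthogonal to the subspace containing $\zeta$, and contributes at most $n\,\mathrm{Var}(M/n)\le\frac14$. This proves (6).

*Step 2: Quantizing on the logit scale.* For $\ell\ge0$, partition $(0,1)$ according to the value of $\lfloor2^\ell\log\frac u{1-u}\rfloor$. Under the uniform law, the entropy is finite at $\ell=0$. Each cell splits in two at the next level, so the entropy at level $\ell$ is at most $C(\ell+1)$.

Let $\mathcal F_{b\ell}$ record the level-$\ell$ cells of $U_{b1},\dots,U_{bk}$, and put

$$e_{ib\ell}=\big\|\mathbb E[\eta_{ib}\mid\mathcal F_{b\ell}]\big\|_2,\qquad E_{i\ell}^2=\sum_be_{ib\ell}^2 .$$

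By (6) and subadditivity of entropy,

$$\sum_iE_{i\ell}^2\le\frac{CBk(\ell+1)}{(1-\bar p)^2}.\tag{7}$$

Next let $G$ be bounded and nondecreasing. Let $\mathrm{osc}_\ell G(u)$ be its oscillation on the interior of the cell containing $u$. A cell with interior $I=(s,s')$ satisfies

$$s'-s=(e^{2^{-\ell}}-1)\,s(1-s')\le2^{1-\ell}s(1-s').$$

For uniform $U$, on the other hand,

$$\mathrm{Var}\,G(U)=\iint\min\{u,u'\}\big(1-\max\{u,u'\}\big)\,dG(u)\,dG(u')\ge\sum_{I=(s,s')}s(1-s')\,dG(I)^2 .$$

Combining these two displays gives

$$\|\mathrm{osc}_\ell G(U)\|_2\le2^{(1-\ell)/2}\,\mathrm{sd}\big(G(U)\big).\tag{8}$$

*Step 3: Combining the scales.* Fix $i$ and $A_1,\dots,A_k$, and let $h$ be any $\{0,1\}$-valued function of $\Pi$. For fixed $b$ and $t$, put $g=h_{b,t}$ and $G_j=(\Pi_j)_{b,t}$.

The function $G_j$ depends only on $u_j$ and is nondecreasing. Because $A_j$ is increasing, changing $u_j$ to $u_j'$ flips $\Pi_j$ with probability exactly $|G_j(u_j)-G_j(u'_j)|$. Therefore

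$$|g(u)-g(u')|\le\sum_j|G_j(u_j)-G_j(u_j')|.$$

Let $g_\ell=\mathbb E[g(U_b)\mid\mathcal F_{b\ell}]$. By (8),

$$\|g_{\ell+1}-g_\ell\|_2\le\|g-g_\ell\|_2\le2^{(1-\ell)/2}\sum_j\mathrm{sd}(G_j).$$

For any level $L$, expand $g=g_L+\sum_{\ell\ge L}(g_{\ell+1}-g_\ell)$ in $L^2$. Since $\mathbb E\eta_{ib}=0$,

$$|\mathbb E[\eta_{ib}\,g]|\le e_{ibL}\,\mathrm{sd}(g)+\sum_{\ell\ge L}2^{(1-\ell)/2}e_{ib,\ell+1}\sum_j\mathrm{sd}(G_j).$$

Now sum over $b$ using Cauchy–Schwarz, apply the variance bound of Lemma 11 to $h$ and to each $\Pi_j$, and integrate over $t$. The resulting bound does not depend on $h$ or on the sets $A_j$, so

$$\Delta_i^{(k)}\le E_{iL}+k\sum_{\ell\ge L}2^{(1-\ell)/2}E_{i,\ell+1}.$$

Choose $L=\lceil2\log_2k\rceil$, so that $k2^{-L/2}\le1$. Taking Euclidean norms over $i$ and using (7) completes the proof. $\square$

### A.5 Proof of Corollary 8

Apply Theorem 5 with $B=1$. If $\Delta_i\le\varepsilon$, the quantile function after deleting $i$ satisfies $Q(u-\varepsilon)\le Q^{\setminus i}(u)\le Q(u+\varepsilon)$ on $[\frac14,\frac34]$. Hence

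$$\hat f^{\setminus i}_{\rm trim}(x)-\hat f_{\rm trim}(x)\le2\int_{3/4}^{3/4+\varepsilon}Q-2\int_{1/4}^{1/4+\varepsilon}Q\le2\varepsilon\mathcal R.$$

The lower bound is symmetric. $\square$

### A.6 Proof of Theorem 9

By exchangeability, it suffices to treat $Z_i=z_{\pi(i)}$, where $z_0,\dots,z_n$ are fixed and $\pi$ is a uniform permutation of $\{0,\dots,n\}$. Write $J=\pi(0)$. Let $R_0$ be the distance from $Y_0$ to the center of the interval, and set

$$N_k=\#\{1\le i\le k:R_i<R_0\}.$$

The interval misses $Y_0$ exactly when $N_n\ge\lceil(1-\alpha)(n+1)\rceil$.

**Part (i).** Let $G_j(t)$ be the probability that the residual at $z_j$ is less than $t$ when the ensemble is trained on the other $n$ points. Define $G_{j,i}$ in the same way with $z_i$ also removed. Theorem 7 with $k=1$ gives

$$\frac1n\sum_{i\ne j}\|G_{j,i}-G_j\|_\infty^2\le\frac{CB}n\quad\text{for every }j.$$

Let $\bar G=\frac1{n+1}\sum_jG_j$. Given $J$ and $R_0$, the ratio $N_n/n$ is an average of independent indicators, with mean $\frac1n\sum_{j\ne J}G_{j,J}(R_0)$. Jensen's inequality and the preceding display imply

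$$\mathbb E\big(N_n/n-\bar G(R_0)\big)^2\le CB/n.$$

Since $\bar G(t)=\mathbb P\{R_0<t\}$, we have $\mathbb P\{\bar G(R_0)\ge u\}\le1-u$ for $u\le1$. So for every $s>0$, the miscoverage is at most $\alpha+s+CB/(ns^2)$. Take $s=(B/n)^{1/3}$.

**Part (ii).** We may assume that $n/B$ exceeds a large constant. Set $k=\lfloor\sqrt{n/B}\rfloor$, so that $2\le k\le np_0/4$.

*Step 1: An exchangeable experiment.* Give bag $b$ the *flag* $\omega_b=\mathbf 1_{b\notin O_0}$. In the real experiment, each bag $r\sim\mathcal Q_n$ has an independent $\mathrm{Bernoulli}(p)$ flag.

In the *ideal* experiment, each bag is relabeled by its own uniform permutation of $\{0,\dots,n\}$. The resulting bag $\tilde r$ may contain the test point, and its flag is $\tilde\omega=\mathbf 1_{0\in\tilde r}$. All $n+1$ indices are then treated alike, so the ideal residuals $R_0,\dots,R_n$ are exchangeable. Consequently,

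$$\mathbb P_{\rm ideal}\{N_k\ge j\}\le1-\frac j{k+1}\quad\text{for all real }j\le k+1.\tag{9}$$

The *skeleton* of a bag consists of its flag and its sequence of entries, in which entries outside $[k]$ are replaced by symbols $*_1,\dots,*_m$ in order of first appearance. The skeletons determine $O_0,\dots,O_k$.

*Step 2: Coupling the skeletons.* If $0\in\tilde r$, replace it throughout $\tilde r$ by a uniformly chosen index of $[n]$ absent from $\tilde r$. There are $n+1-M\ge1$ choices. Call the result $r'$, with $r'=\tilde r$ if $0\notin\tilde r$.

This replacement preserves the pattern of equal entries. Given that pattern and $\tilde\omega$, the law of $r'$ is invariant under relabeling of $[n]$. Hence $r'\sim\mathcal Q_n$, and $\tilde\omega\mid r'\sim\mathrm{Bernoulli}(M/(n+1))$.

Bounding relative entropy by $\chi^2$-divergence and using (3),

$$\mathrm{KL}\big((r',\tilde\omega)\,\big\|\,(r,\omega)\big)\le\frac1v\,\mathbb E\Big(\frac M{n+1}-p\Big)^2\le\frac Cn.$$

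By Pinsker's inequality, the total variation distance for $B$ independent copies is at most $C\sqrt{B/n}$.

By Chebyshev's inequality, $|M-np|\le np_0/2$ except with probability $C/n$. On that event, the replacement changes the skeleton with probability at most $k/(n+1-M)\le Ck/n$.

We can therefore couple the real and ideal skeletons so that, except with probability $C(\sqrt{B/n}+kB/n)$, they all agree and all satisfy $|M_b-np|\le np_0/2$. In that case, writing $n'=n+1-k$, the number of symbols $m_b$ in each skeleton satisfies

$$p_0/4\le m_b/n'\le1-p_0/4.\tag{10}$$

*Step 3: Filling in the bags.* Fix skeletons satisfying (10), and fix $\pi(1),\dots,\pi(k)$. Let $\Gamma$ be the set of $n'$ remaining data labels. Then $J$ is uniform on $\Gamma$.

The symbols of bag $b$ stand for an ordered tuple $T_b$ of $m_b$ distinct labels in $\Gamma$. The member $\hat f^{(b)}$ is a function of $T_b$ and its seed alone. Given $J$, the tuples are independent and uniform, subject to the following constraints:

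- An unflagged bag ($\omega_b=0$) avoids $J$ in both experiments.
- A flagged bag avoids $J$ in the real experiment and contains $J$ in the ideal one.

Condition on $J$ and on the unflagged members, which have the same law in both experiments. This fixes $R_0$. For $i\in[k]$, whether $R_i<R_0$ is then determined by the two events

$$\{\hat f_{O_i}(X_i)>Y_i-R_0\}\quad\text{and}\quad\{\hat f_{O_i}(X_i)\ge Y_i+R_0\}.$$

Both are increasing in the flagged members' predictions at $X_i$. For flagged $b$, let $V_b\in\mathbb R^{2k}$ list its predictions at $X_1,\dots,X_k$, each twice. Then $N_k$ is a function of a pattern as in Proposition 12.

Compare both experiments with the reference law in which the flagged tuples are uniform and unconstrained. This law does not depend on $J$ or on the unflagged members. Apply Proposition 12 on the ground set $\Gamma$ twice:

- For the real experiment, let $S_b$ be the set of entries of $T_b$.
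- For the ideal experiment, let $S_b$ be the complement of that set.

In both cases (10) permits $\bar p=1-p_0/4$. The increasing sets depend on $J$ and on the unflagged members, which is allowed because $\Delta_J^{(2k)}$ is a supremum over all such sets.

Average over $J$ and add the error from Step 2. Since $kB/n\le1$, we obtain

$$d_{\rm TV}\big(N_k^{\rm real},N_k^{\rm ideal}\big)\le C\sqrt{Bk\log(2k)/n}.\tag{11}$$

*Step 4: Passing from $k$ residuals to $n$.* In the real experiment, the indicators $\mathbf 1\{R_i<R_0\}$, $i\in[n]$, are exchangeable. So $N_k$ is hypergeometric given $N_n$. For $a\le1$ and $s>0$, Hoeffding's inequality, (9) and (11) give

$$
\begin{aligned}
\mathbb P\{N_n\ge an\}&\le\mathbb P\{N_k\ge(a-s)k\}+e^{-2ks^2}\\
&\le1-a+s+\frac1{k+1}+e^{-2ks^2}+C\sqrt{Bk\log(2k)/n}.
\end{aligned}
$$

With $s=\sqrt{\log k/(2k)}$, this is at most $1-a+\gamma$. Taking $a=1-\alpha$ proves the first claim.

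The same argument applies to $N_n'=\#\{i\in[n]:R_i>R_0\}$, after exchanging the strict and weak inequalities in the two events of Step 3. The interior of the interval contains $Y_0$ only if $N_n'\ge\lfloor\alpha(n+1)\rfloor\ge\alpha n-1$. Taking $a=\alpha-1/n$ and enlarging $C$ proves the second claim.

**Part (iii).** Condition on everything except $O_0$, and suppose that the standard interval misses. For one choice of sign, the numbers

$$a_b=\pm\big(\hat f^{(b)}(X_0)-Y_0\big)-\hat c$$

have a positive sum. The matched interval also misses whenever $\sum_{b\in O_0}a_b>0$. By part (ii), it suffices to show that this event has probability at least $1/\Lambda(p)$.

If $1-p=1/j$ for an integer $j$, color the elements of $[B]$ independently and uniformly with $j$ colors. Each color class is distributed as $O_0$, and at least one has a positive sum. The probability is therefore at least $1/j$.

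In general, let $W$ be $\sum_ba_b(\mathbf 1_{b\in O_0}-(1-p))$, scaled to have variance one. The desired event contains $\{W\ge0\}$. Expanding the fourth moment gives $\mathbb EW^4\le\kappa:=\max\{3,1/v-3\}$. By two applications of Hölder's inequality,

$$\tfrac12\kappa^{-1/2}\le\tfrac12\mathbb E|W|=\mathbb EW_+\le\kappa^{1/4}\,\mathbb P\{W\ge0\}^{3/4}.$$

Hence $\mathbb P\{W\ge0\}\ge2^{-4/3}/\kappa$. $\square$

### A.7 Proof of Theorem 10

Let $X\sim\mathrm{Unif}[0,1]$. With $R_0$ as in Section A.6, an interval misses exactly when

$$\#\{i\in[n]:R_i\ge R_0\}<\lfloor\alpha(n+1)\rfloor.\tag{12}$$

**Parts (i) and (ii).** Passing to a subsequence in part (i), assume that $n/B\to\rho<\infty$.

*Step 1: The construction.* Fix $h\in[0,\alpha)$, $\theta\in(0,1-h]$ and $\lambda\in(0,1)$. Split $[0,1]$ into a *high* region of length $h$, a *middle* region of length $\theta$, and a remainder.

Let $w(x)=\lambda$ on a fraction $1-\lambda$ of the middle region, $w(x)=\lambda-1$ on the rest of it, and $w(x)=0$ elsewhere. Then $\mathbb Ew(X)=0$ and $|w|<1$.

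Set $Y=3n$ on the high region and $Y=0$ elsewhere. On the middle region, the base algorithm predicts $n+\sum_jw(X_j)$, summed over the distinct covariates in its bag. Elsewhere it predicts $0$. Dividing responses and predictions by $3n$ puts them in $[0,1]$ without affecting coverage.

Residuals equal $3n$ in the high region, are at most $2n$ in the middle region, and vanish elsewhere. A middle residual is positive unless it is computed from no bags.

*Step 2: Comparing two middle residuals.* Condition on $X_0$ and $X_1$ being in the middle region. Put $W=\sum_{j=1}^nw(X_j)=O_P(\sqrt n)$.

Given the data, one member's middle prediction has mean $n+pW$. Its variance is

$$(v+q)\sum_jw(X_j)^2-qW^2\le\sum_jw(X_j)^2,$$

and the right side has expectation at most $n\theta+1$.

Conditioning on $1\notin r$ multiplies this variance bound by at most $1/(1-p)$. It changes the mean to $n+p'(W-w(X_1))$, where $p'=p+q/(1-p)$. By (3), $p'-p=O(1/n)$. So when $w(X_1)=\lambda$, the mean falls by at least $p\lambda-o_P(1)$.

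For all three intervals, $R_0$ and $R_1$ are averages of conditionally independent predictions of these two respective kinds. With probability tending to one, each average has at least $B(1-p)/2$ terms. Applying Chebyshev's inequality to each, at deviation $p\lambda/3$, gives

$$\limsup\,\mathbb P\{R_1\ge R_0\mid X_0,X_1\text{ middle}\}\le\beta:=\lambda+\frac{C\theta\rho}{\lambda^2}.$$

*Step 3: Counting misses.* There are $hn+o_P(n)$ high training points. Since $h<\alpha$, (12) shows that a high test point is missed with probability tending to one.

For a middle test point, the expected number of middle training points with $R_i\ge R_0$ is at most $n\theta(\beta+o(1))$. By Markov's inequality, such a test point is covered with probability at most $\theta\beta/(\alpha-h)+o(1)$. Therefore

$$\liminf\bar\alpha_n\ge h+\theta\Big(1-\frac{\theta\beta}{\alpha-h}\Big).$$

For part (i), take $\lambda=1/16$ and $h=\alpha-\theta/2$, with $\theta$ small enough that these choices are admissible and $\beta\le1/8$. The bound is then at least $\alpha+\theta/4$.

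For part (ii), we have $\rho=0$. Take $h=0$ and $\theta=1$, and let $\lambda\downarrow0$.

**Part (iii).** Let $Y=0$ and $\mathcal A(\mathcal D;\xi)(x)=\exp(-L^2\xi-Lx)$. Let $b^*$ be the bag with the smallest seed. For nonempty $O$,

$$\log\hat f_O(x)=-L^2\min_{b\in O}\xi^{(b)}-Lx+O(\log B).$$

Fix $n$ and $B$. Almost surely, for all large $L$, we have $R_i\ge R_0$ exactly when $i\notin r^{(b^*)}$ and $X_i<X_0$. Given the bags and seeds, the number of such indices is uniform on $\{0,\dots,n-M_{b^*}\}$. Letting $L\to\infty$ in (12) gives

$$\bar\alpha_n\ge\mathbb E\min\Big\{1,\frac{\lfloor\alpha(n+1)\rfloor}{n+1-M}\Big\}.$$

By (3), the right side is $\min\{1,\alpha/(1-p)\}-o(1)$. $\square$
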